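\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\QQ{{\mathbb Q}}
\def\FF{{\mathbb F}}
\def\ZZ{{\mathbb Z}}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{When is a Feature Attribution Method as Hard as an Expected Value?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Barcel\'o, Cominetti and Morgado proved that a cardinality-based power index is polynomially equivalent to the expected value of the model whenever the empty coalition has positive weight, and asked for an exact characterization. We give one. Let $\kappa(n)$ be the smallest size of a coalition with positive weight when there are $n$ features. Over arbitrary finite domains, expected values reduce to the indices of the same model in polynomial time if and only if $\kappa$ is bounded. Over domains of a fixed size $r$, the threshold moves to $\kappa(n)=n/r$, up to an additive $O(\sqrt{n\log n})$. If dummy features may be added, a reduction exists if and only if the running maximum of $n-\kappa(n)$ grows at least like a positive power of $n$. The lower bounds are unconditional for black-box reductions, and we complement them with explicit classes of models on which the index is easy and the expected value is hard. We obtain corresponding characterizations for Bernoulli indices and for interaction indices of any fixed order.
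\end{abstract}

\section{Introduction}

\paragraph{Feature attribution methods.}
A feature attribution method explains a prediction by giving a score to each feature. The best known is SHAP \cite{LL17}, which averages the effect of revealing a feature over all sets of features that might have been revealed before it. Other methods average the same effects with different weights, and some select the weights to suit the task \cite{KZ22}. This paper determines how the choice of weights affects the cost of computing the scores.

\paragraph{Power indices.}
We work in the setting of \cite{BCM25}. The features are indexed by $N=\{1,\ldots,n\}$ and are independent random variables $Y_i$, with finite domains $\Omega_i$ and laws $P_i$. We write $P$ for their joint law on $\Omega=\Omega_1\times\cdots\times\Omega_n$. A model is a map $F:\Omega\to\QQ$. Given an instance $e\in\Omega$, let $\delta_i$ be the point mass at $e_i$, and for $S\subseteq N$ put
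$$\EE[F|S]\ \triangleq\ \sum_{\omega\in\Omega}F(\omega)\prod_{i\in S}\delta_i(\omega_i)\prod_{i\notin S}P_i(\omega_i).$$
Thus $\EE[F]=\EE[F|\emptyset]$. A probability distribution $Q$ on the subsets of $N\setminus\{a\}$ defines the {\em power index}
$$I(a;F)\ \triangleq\sum_{S\subseteq N\setminus\{a\}}Q(S)\,\big(\EE[F|S\cup\{a\}]-\EE[F|S]\big).$$
The index is {\em simple}, or cardinality-based, if $Q(S)=q_{|S|}$ for weights $q_0,\ldots,q_{n-1}$ that depend only on $n$. The Shapley value has $q_k=k!\,(n-k-1)!/n!$, and the Banzhaf value has $q_k=2^{1-n}$.

\paragraph{Previous results.}
Van den Broeck, Lykov, Schleich and Suciu \cite{VLSS22} showed that SHAP scores and expected values reduce to each other in polynomial time; see also \cite{ABBM23}. Barcel\'o, Cominetti and Morgado \cite{BCM25} extended this to simple indices as follows.
\begin{itemize}
\item Every simple index of $F$ can be computed in polynomial time from the expected values of $F$ under $2n$ product distributions \cite[Theorem 2]{BCM25}.
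\item If $q_0>0$, then $\EE[F]$ can be computed in polynomial time from $F(e)$ and from the indices of $F$ under $n$ product distributions \cite[Theorem 4]{BCM25}.
\end{itemize}
They also observed that some hypothesis is needed in the second item, since the marginal index, with $q_{n-1}=1$, is always easy to compute. Related equivalences are known for the scores used in databases. Kara, Olteanu and Suciu \cite{KOS24} treat Shapley values of Boolean functions. Karmakar, Monet, Senellart and Bressan \cite{KMSB24} treat expected Shapley and Banzhaf values, and leave the converse reduction for other weights to future work.

\paragraph{Context.}
The paper \cite{BCM25} closes with the following problem, which to our knowledge has remained open.
\begin{itemize}
\item Exactly which indices are polynomially equivalent to expected values? In particular, can an index with $q_0=0$ have this property?
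\end{itemize}
Such indices arise as soon as one discards the small coalitions, in which little of the instance has been revealed. The problem is then whether discarding them can make attribution cheaper.

\paragraph{Results on simple power indices.}
The answer depends on the weights only through
$$\kappa=\kappa(n)\triangleq\min\{k:q_k>0\},\qquad d=d(n)\triangleq n-\kappa(n).$$
We show that a simple index is polynomially equivalent to a weighted sum of the model over the Hamming ball of radius $d$ around the instance (Theorem \ref{Th:local}). Expected values can then be recovered by combining the balls around several instances, whereas the reduction of \cite{BCM25} keeps one instance throughout. This gives three results.
\begin{itemize}
\item {\em Arbitrary domains:} A polynomial-time reduction from expected values to the index exists if and only if $\kappa$ is bounded (Theorem \ref{Th:main}). This solves the problem above for simple indices, the family to which the condition $q_0>0$ refers. That condition is the case $\kappa=0$.
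\item {\em Bounded domains:} For domains of a fixed size $r$, a polynomial-time reduction exists if $\kappa\le n/r+O(\log n)$, and only if $\kappa\le n/r+O(\sqrt{n\log n})$. The latter condition is necessary and sufficient for approximating the expected value of nonnegative models with small relative error (Theorem \ref{Th:bounded}). If $\kappa\geq(1/r+\varepsilon)n$, there is a class with tractable index and \#P-hard expected values (Theorem \ref{Th:code}). For instance, an index supported on coalitions of size $\lfloor n/2\rfloor$ is equivalent to expected values for binary features, but not for ternary ones.
\item {\em Dummy features:} If the reduction may add features that the model ignores, then it can run in polynomial time if and only if $\max_{j\le n}d(j)\geq n^{\varepsilon}$ for some $\varepsilon>0$ and all large $n$ (Theorem \ref{Th:dummy}). This criterion applies to the usual classes of formulas, circuits, trees and networks.
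\end{itemize}

\paragraph{Results on Bernoulli power indices.}
For indices in which each feature $i$ joins the coalition independently with probability $\theta_i$, a reduction to expected values is given in \cite{BCM25}. We determine when the converse holds. The number of features with $\theta_i=1$ must be $O(1)$ over arbitrary domains and $O(\log n)$ over bounded domains, and these conditions suffice.

\paragraph{Results on interaction power indices.}
The converse reduction for interactions in \cite{BCM25} queries single features, so it does not address the cost of interactions of a given order $m\geq2$. We show that all our theorems on simple indices hold for each fixed order separately.

\paragraph{Organization of the paper.}
Section \ref{sec:spi} treats simple indices. Sections \ref{sec:bpi} and \ref{sec:ipi} turn to Bernoulli and interaction indices, and Section \ref{sec:final} states what remains open.

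\paragraph{Notations and conventions.}
We write $A^c=N\setminus A$. Domains are listed explicitly in the input, and probabilities are rationals written in binary. The weights $q_k$ and $\theta_i$ are rationals computable in time polynomial in $n$.

A {\em reduction} receives the domains and $P$, and must output $\EE[F]$. It accesses $F$ only through {\em queries}, each of which asks for a value $F(\omega)$ or for an index $I(a;F)$ with a feature, an instance and a product distribution of its choice. The reduction of \cite[Theorem 4]{BCM25} has this black-box form. Time is measured in the size of the input and the length of the longest answer. In all the reductions that we construct, the queries do not depend on earlier answers.

A {\em class} is a set of descriptions of models, with one algorithm that evaluates them in time polynomial in the description. The index, or the expected value, is {\em tractable} on the class if it is computable in polynomial time from the description and $P$, together with $e$ and $a$ in the case of the index.

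Some statements about classes assume the Exponential Time Hypothesis (ETH) \cite{IP01}: for some $c>0$, satisfiability of 3-CNF formulas with $k$ variables cannot be decided in time $O(2^{ck})$. It implies that the existence of a $k$-clique in a graph $G$ cannot be decided in time $g(k)\,|G|^{O(1)}$ for any computable $g$ \cite{CHKX06}.

\section{Cardinality-based indices}
\label{sec:spi}

Fix a simple index. Let $B(e)$ be the set of points of $\Omega$ that agree with $e$ in at least $\kappa$ coordinates, that is, the Hamming ball of radius $d$ around $e$. For weights $u_i:\Omega_i\to\QQ_{\geq0}$ we define the {\em local sum}
$$L(e,u)\ \triangleq\sum_{\omega\in B(e)}F(\omega)\prod_{i=1}^nu_i(\omega_i).$$

\subsection{From power indices to local sums}

We first expand the index around the instance. For $T\subseteq N$ let
$$\Delta_T(P)\ \triangleq\ \sum_{\omega\in\Omega}F(\omega)\prod_{i\in T}\big(P_i(\omega_i)-\delta_i(\omega_i)\big)\prod_{i\notin T}\delta_i(\omega_i).$$
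Note that $\Delta_\emptyset(P)=F(e)$, and that $\Delta_T(P)$ involves only points that agree with $e$ outside $T$. These numbers are the Harsanyi dividends of $T\mapsto\EE[F|T^c]$. Expansions of power indices in dividends are classical \cite{Har63,Owen72}; see \cite{ARS26} for a recent use in feature attribution.

\begin{lemma}\label{Le:expansion}
Every power index satisfies
$$I(a;F)=-\sum_{T\ni a}\lambda(T)\,\Delta_T(P),\qquad\text{where }\ \lambda(T)=\sum_{S\subseteq T^c}Q(S).$$
For a simple index, $\lambda(T)=\lambda_{|T|}$ with $\lambda_j>0$ for $1\le j\le d$ and $\lambda_j=0$ for $j>d$. In particular, a simple index depends only on the values of $F$ in $B(e)$.
\end{lemma}
\begin{proof}
Writing $P_i=\delta_i+(P_i-\delta_i)$ for $i\notin S$ and multiplying out gives
\begin{equation}\label{Eq:mobius}
\EE[F|S]=\sum_{T\subseteq S^c}\Delta_T(P).
\end{equation}
Hence $\EE[F|S\cup\{a\}]-\EE[F|S]=-\sum_{a\in T\subseteq S^c}\Delta_T(P)$, and averaging over $S$ proves the formula. For a simple index we get $\lambda_j=\sum_k\binom{n-j}{k}q_k$, which is positive if $n-j\geq\kappa$ and zero otherwise.
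\end{proof}

The next theorem shows that the index can recover every local sum. Its first step sums over the features and mixes $P$ with the instance, as in \cite{BCM25}. The second step extracts sums over Hamming spheres by an interpolation of the kind used in \cite{VLSS22,KMSB24}, with a truncated expansion standing in for the unavailable expected value.

\begin{theorem}\label{Th:local}
For every simple index, the indices and the local sums of a model reduce to each other in polynomial time. A local sum $L(e,u)$ can be obtained from $F(e)$ and $O(n^4)$ indices at the instance $e$, all under distributions with full support.
\end{theorem}
\begin{proof}
By Lemma \ref{Le:expansion}, the index at $e$ does not change if $F$ is set to zero outside $B(e)$. The expected values of this new model are local sums of $F$, so \cite[Theorem 2]{BCM25} reduces the index to local sums. The converse takes three steps.

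{\em Step 1.} Let $R$ be a product distribution with full support. We compute
$$H(R)\triangleq\sum_{|T|\le d}\Delta_T(R)=F(e)+\sum_{j=1}^d b_j,\qquad\text{where }\ b_j=\sum_{|T|=j}\Delta_T(R).$$
For $0<t\le1$, the distribution with marginals $(1-t)\delta_i+tR_i$ has full support, and passing to it multiplies $\Delta_T(R)$ by $t^{|T|}$. By Lemma \ref{Le:expansion}, its indices $I^t$ satisfy
\begin{equation}\label{Eq:diagonal}
\sum_{a=1}^nI^t(a;F)=-\sum_{j=1}^d j\,\lambda_j\,b_j\,t^j.
\end{equation}
The values at $t=1/d,2/d,\ldots,1$ determine this polynomial. Since $j\lambda_j\neq0$, we obtain $b_1,\ldots,b_d$, and hence $H(R)$, from $nd$ indices.

{\em Step 2.} Suppose that all the weights $u_i(c)$ are positive. Put $w_i(e_i)=0$ and $w_i(c)=u_i(c)/u_i(e_i)$ for $c\neq e_i$, and let $W_i=\sum_cw_i(c)$. For $z>0$ define
$$R^z_i=\frac{\delta_i+z\,w_i}{1+zW_i},\qquad \Pi(z)=\prod_{i=1}^n(1+zW_i).$$
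Each $R_i^z$ is a distribution with full support, and $R_i^z-\delta_i=z\,(w_i-W_i\delta_i)/(1+zW_i)$. Therefore
\begin{equation}\label{Eq:order}
\Pi(z)\,\Delta_T(R^z)=\gamma_T\,z^{|T|}\prod_{i\notin T}(1+zW_i)
\end{equation}
with $\gamma_T$ independent of $z$. This is a polynomial of degree at most $n$ that is divisible by $z^{|T|}$. By \eqref{Eq:mobius} with $S=\emptyset$, the sum of \eqref{Eq:order} over all $T$ equals
$$\sum_{\omega\in\Omega}F(\omega)\prod_{i=1}^n\big(\delta_i(\omega_i)+z\,w_i(\omega_i)\big)=\sum_{j=0}^n\sigma_jz^j,$$
where $\sigma_j$ is the sum of $F(\omega)\prod_i\big(u_i(\omega_i)/u_i(e_i)\big)$ over the points $\omega$ at distance $j$ from $e$. Removing the terms with $|T|>d$ leaves the coefficients of $z^0,\ldots,z^d$ unchanged. Thus $\Pi(z)H(R^z)$ is a polynomial of degree at most $n$ whose first coefficients are $\sigma_0,\ldots,\sigma_d$. We evaluate it at $z=1,\ldots,n+1$ by Step 1, interpolate, and return
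$$L(e,u)=(\sigma_0+\cdots+\sigma_d)\prod_{i=1}^nu_i(e_i).$$

{\em Step 3.} For general $u$, add a number $h$ to every weight. The local sum becomes a polynomial in $h$ of degree at most $n$. Step 2 evaluates it at $h=1,\ldots,n+1$, and interpolation gives its value at $h=0$.

In total we use $nd(n+1)^2$ indices. All interpolation nodes have $O(\log n)$ bits and there are three levels of interpolation, so all numbers have polynomial length.
\end{proof}

\noindent{\sc Remark.} It follows that two simple indices with the same function $\kappa$ are polynomially equivalent on every class of models. \qed

\subsection{From local sums to expected values}

We now ask how many local sums make up an expected value. A cover of $\Omega$ by balls does not suffice, because each point must be counted exactly once. The following lemma partitions $\Omega$ into pieces that lie in balls and that can be isolated by product weights.

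\begin{lemma}\label{Le:upper}
Suppose that all domains have size at most $r$, where $r\geq2$. Then $\EE[F]$ can be computed
\begin{itemize}
\item[(a)] from at most $r^\kappa$ local sums, and also
\item[(b)] from at most $r^{s+1}(n+1)^{\lceil\log_2r\rceil}$ local sums, for any integer $0\le s\le n$ with $s+(n-s)/r\geq\kappa$.
\end{itemize}
In each case the time is polynomial in the input size and the stated bound.
\end{lemma}
\begin{proof}
(a) For each assignment $\alpha$ to the first $\kappa$ features, choose an instance $e$ that extends it. Take $u_i=P_i\cdot\delta_i$ for $i\le\kappa$ and $u_i=P_i$ for $i>\kappa$. Every extension of $\alpha$ lies in $B(e)$, so $L(e,u)$ is the sum of $F(\omega)P(\omega)$ over these extensions. Adding over $\alpha$ gives $\EE[F]$.

(b) Regard each $\Omega_i$ as a subset of $C_0=\{1,\ldots,r\}$. By repeated halving, build a binary tree of subsets of $C_0$, with root $C_0$, singleton leaves, and depth at most $\lceil\log_2r\rceil$. For a node $C$ and $\omega\in\Omega$ let
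$$\nu_C(\omega)=|\{i>s:\omega_i\in C\}|.$$
Starting at the root, move repeatedly to the child with the larger density $\nu_C(\omega)/|C|$, taking the left child in case of a tie. Call the final leaf $\{c(\omega)\}$. The density of a node is a weighted average of those of its children, so it never decreases on the way down. Consequently
\begin{equation}\label{Eq:dense}
\nu_{\{c(\omega)\}}(\omega)\geq(n-s)/r.
\end{equation}

For an assignment $\alpha$ to the first $s$ features and for $c\in C_0$, let $X_{\alpha,c}$ be the set of points $\omega$ that extend $\alpha$ and have $c(\omega)=c$. These sets partition $\Omega$, and there are at most $r^{s+1}$ of them. It remains to sum $F(\omega)P(\omega)$ over one such set.

Let $e$ extend $\alpha$, with $e_i=c$ for every $i>s$ such that $c\in\Omega_i$. By \eqref{Eq:dense}, each point of $X_{\alpha,c}$ agrees with $e$ in at least $s+(n-s)/r\geq\kappa$ coordinates. Hence $X_{\alpha,c}\subseteq B(e)$. Let $C_0\supset C_1\supset\cdots\supset C_h=\{c\}$ be the path to $c$, and take
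$$u_i=P_i\cdot\delta_i\quad(i\le s),\qquad u_i(x)=P_i(x)\prod_{1\le j\le h:\ x\in C_j}z_j\quad(i>s).$$
Then $L(e,u)$ is a polynomial of degree at most $n$ in each of $z_1,\ldots,z_h$, and we recover it from its values on $\{1,\ldots,n+1\}^h$. The coefficient of $z_1^{k_1}\cdots z_h^{k_h}$ is the sum of $F(\omega)P(\omega)$ over the points $\omega\in B(e)$ that extend $\alpha$ and have $\nu_{C_j}(\omega)=k_j$ for all $j$.

With $k_0=n-s$, the sibling of $C_j$ has count $k_{j-1}-k_j$. So the tuple $(k_1,\ldots,k_h)$ determines all the comparisons on the path, and hence whether $c(\omega)=c$. We add the coefficients of the tuples for which this holds. Since $X_{\alpha,c}\subseteq B(e)$, the result is the sum over all of $X_{\alpha,c}$.
\end{proof}

For lower bounds we use the standard argument for unstructured search. Applied to balls, it is the sphere-covering bound.

\begin{lemma}\label{Le:lower}
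Let $P$ be uniform. Suppose that each query determines a set of at most $\beta|\Omega|$ points, and that its answer depends only on the values of $F$ there. Consider a possibly randomized algorithm that, for every $F:\Omega\to\{0,1\}$, decides whether $\EE[F]=0$ with probability at least $2/3$. If it makes at most $M$ queries on the zero model, then $M\geq1/(3\beta)$.
\end{lemma}
\begin{proof}
Fix the random choices and run the algorithm on the zero model. The sets of its queries cover at most $M\beta|\Omega|$ points. For any other point $\omega$, the run on the indicator of $\omega$ is identical. Hence, on the indicator of a uniformly random point, the algorithm answers ``zero'' with probability at least $2/3-M\beta$. This probability is at most $1/3$.
\end{proof}

When all domains have size $r$, Lemma \ref{Le:expansion} allows us to apply this bound with
\begin{equation}\label{Eq:beta}
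\beta=|B(e)|/|\Omega|=\PP\big(\mathrm{Bin}(n,1/r)\geq\kappa\big).
\end{equation}

\subsection{Arbitrary domains}

We can now replace the condition $q_0>0$ by one that is necessary and sufficient.

\begin{theorem}\label{Th:main}
For a simple power index, the following are equivalent:
\begin{itemize}
\item[(i)] $\kappa(n)$ is bounded;
\item[(ii)] there is a polynomial-time reduction from expected values to the index.
\end{itemize}
They imply the following statement, and under ETH they are equivalent to it:
\begin{itemize}
\item[(iii)] on every class of models, the index is tractable if and only if the expected value is.
\end{itemize}
\end{theorem}
\begin{proof}
If (i) holds, then Lemma \ref{Le:upper}(a) and Theorem \ref{Th:local} give (ii). Together with \cite[Theorem 2]{BCM25}, they also give (iii).

Assume (ii), and take $n$ uniform features with domains of size $r=n^2$. The input has size $n^{O(1)}$, so the reduction makes $n^{O(1)}$ queries on the zero model. A union bound in \eqref{Eq:beta} gives $\beta\le\binom n\kappa r^{-\kappa}\le n^{-\kappa}$. By Lemma \ref{Le:lower} we get $n^{\kappa(n)}/3\le n^{O(1)}$, which proves (i).

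Finally, suppose that $\kappa$ is unbounded. We refute (iii) under ETH by encoding cliques with a Reed--Solomon code. A model is described by integers $n$ and $1\le k\le\kappa(n)$, a prime $p>2^n$, and a graph $G$ whose vertices are elements of $\FF_p$. All $n$ domains are $\FF_p$, so the description has length at least $p$. Set $F(\omega)=1$ if
$$\omega=(f(1),\ldots,f(n))$$
for a polynomial $f$ over $\FF_p$ of degree less than $k$ whose $k$ coefficients are distinct vertices forming a clique of $G$. Set $F(\omega)=0$ otherwise. The model can be evaluated by interpolation.

A point of $B(e)$ with $F(\omega)=1$ agrees with $e$ on some $k$ coordinates, and these determine $f$. Trying all $\binom nk<p$ sets of coordinates lists all such points in polynomial time. Thus local sums are computable in polynomial time, and the index is tractable by Theorem \ref{Th:local}.

Suppose that the expected value were tractable too. Given a graph $G$ and $k\geq1$, find the least $n$ with $\kappa(n)\geq k$, which is a computable function of $k$. Choose a prime $p$ with $x<p\le2x$, where $x=\max\{2^n,|V(G)|\}$. Under the uniform distribution, $\EE[F]>0$ exactly when $G$ has a $k$-clique. This would decide the clique problem in time $g(k)\,|G|^{O(1)}$ for a computable $g$, contrary to ETH.
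\end{proof}

\subsection{Bounded domains}

The lower bound in Theorem \ref{Th:main} uses domains that grow with $n$. If their size is fixed, a reduction can exist even when $\kappa$ is linear in $n$.

\begin{theorem}\label{Th:bounded}
Fix $r\geq2$ and consider models with domains of size at most $r$. For a simple power index, put $\tau=\tau(n)=\max\{0,\kappa(n)-n/r\}$.
\begin{itemize}
\item[(a)] There is a reduction from expected values to the index whose running time is $r^{2\tau}$ times a polynomial. It is polynomial if $\tau=O(\log n)$.
\item[(b)] Every reduction, even a randomized one with success probability $2/3$, needs at least $\frac13\exp(2\tau^2/n)$ queries in the worst case. So it can be polynomial only if $\tau=O(\sqrt{n\log n})$.
\item[(c)] The condition $\tau=O(\sqrt{n\log n})$ holds if and only if some randomized reduction approximates $\EE[F]$ for all $F\geq0$, with relative error $\varepsilon$ and probability at least $2/3$, in time that is also polynomial in $1/\varepsilon$.
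\end{itemize}
\end{theorem}
\begin{proof}
(a) Take $s=\min\{n,\lceil2\tau\rceil\}$ in Lemma \ref{Le:upper}(b). The hypothesis is clear if $s=n$, and otherwise $s+(n-s)/r\geq n/r+s/2\geq\kappa$. Now apply Theorem \ref{Th:local}.

(b) Hoeffding's inequality bounds \eqref{Eq:beta} by $\exp(-2\tau^2/n)$, and Lemma \ref{Le:lower} applies.

(c) An approximation with relative error $1/2$ decides whether $\EE[F]=0$, so necessity follows as in (b). For sufficiency, draw $e$ uniformly from $\Omega$. The probability $\beta'$ that $B(e)$ contains a given point is the probability of at least $\kappa$ successes in independent trials with parameters $1/|\Omega_i|$. It does not depend on the point, it is computable by dynamic programming, and it is at least the number $\beta$ in \eqref{Eq:beta}.

The variable $Z=L(e,P)/\beta'$ has mean $\mu=\EE[F]$. Since $F\geq0$, we have $0\le Z\le\mu/\beta'$, so its variance is at most $\mu^2/\beta'$. By Chebyshev's inequality, the average of $\lceil4/(\beta'\varepsilon^2)\rceil$ independent copies has relative error at most $\varepsilon$ with probability at least $3/4$. Each copy is computed by Theorem \ref{Th:local}.

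It remains to bound $\beta$ from below. Let $k=\max\{\kappa,\lceil n/r\rceil\}$, so that $0\le k-n/r\le\tau+1$. The method of types \cite[Theorem 11.1.4]{CT06} gives
$$\beta\ \geq\ \PP\big(\mathrm{Bin}(n,1/r)=k\big)\ \geq\ \frac{\exp\big(-n\,\mathrm{KL}(k/n\,\|\,1/r)\big)}{n+1},$$
where $\mathrm{KL}$ is the relative entropy of two Bernoulli laws. Using $\mathrm{KL}(x\|y)\le(x-y)^2/(y(1-y))$, we get $\beta\geq\exp(-2r(\tau+1)^2/n)/(n+1)$. This is $n^{-O(1)}$ when $\tau=O(\sqrt{n\log n})$.
\end{proof}

Part (b) concerns black-box reductions. When $\kappa/n$ stays above $1/r$ by a constant, even access to the description of the model does not help, unless $\mathrm{FP}=\mathrm{FP}^{\#\mathrm{P}}$. To prove this we support the model on a list-decodable code. We use the well-known concatenation of a Reed--Solomon code with a Hadamard-type code, as in \cite{STV01}, and the following theorem of Guruswami and Sudan \cite{GS99}:
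\begin{quote}
Given a finite field $\FF$, a set $\Gamma\subseteq\FF^2$ and an integer $1\le k<|\FF|$, one can list in time polynomial in $|\FF|$ all polynomials of degree at most $k$ whose graph contains more than $\sqrt{k|\Gamma|}$ points of $\Gamma$.
\end{quote}

\begin{theorem}\label{Th:code}
Fix $r\geq2$ and $\varepsilon>0$, and suppose that $\kappa(n)\geq(1/r+\varepsilon)n$ for all $n\geq n_0$. There is a class of $\{0,1\}$-valued models with domains of size $r$ on which the index is tractable and the expected value under the uniform distribution is \#P-hard.
\end{theorem}
\begin{proof}
We may take $\varepsilon<1$ rational. Given a 3-CNF formula $\varphi$ with $k$ variables, let $h$ be least such that $K=2^h>16k/\varepsilon^4$ and $n=(2r)^h\geq n_0$. Then $n$ is polynomial in $k$. Let $\FF$ be the field with $K$ elements, identified with $\{0,1\}^h$. The features are the $n$ pairs $(\alpha,v)\in\FF\times\ZZ_r^h$, each with domain $\ZZ_r$. For $x\in\{0,1\}^k$ define
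$$f_x(X)=\sum_{j=1}^kx_jX^{j-1}\in\FF[X],\qquad C(x)_{\alpha,v}=\langle f_x(\alpha),v\rangle\bmod r.$$
The coordinates in which $v$ is a unit vector reveal all the values of $f_x$. Hence $C$ is injective and can be inverted in polynomial time. Let $F$ be the indicator of $\{C(x):x\text{ satisfies }\varphi\}$. It can be evaluated in polynomial time. Under the uniform distribution, $r^n\,\EE[F]$ is the number of satisfying assignments, which is \#P-hard to compute \cite{Val79}.

By Theorem \ref{Th:local}, it remains to list in polynomial time all $x$ with $C(x)\in B(e)$. For $\alpha,y\in\FF$ put
$$g(\alpha,y)=\PP_v\big(e_{\alpha,v}=\langle y,v\rangle\bmod r\big)-1/r,$$
where $v$ is uniform in $\ZZ_r^h$. We claim that $\sum_yg(\alpha,y)^2\le1$ for each $\alpha$. To a map $\psi:\ZZ_r^h\to\ZZ_r$ associate the real vector with entries $r^{-h/2}(\mathbf 1[\psi(v)=c]-1/r)$, indexed by $(v,c)$. The inner product of two such vectors is the fraction of arguments on which the maps agree, minus $1/r$. In particular, each vector has norm at most one. If $y\neq y'$, the integer vector $y-y'$ has an entry $\pm1$, so $\langle y-y',v\rangle$ is uniform modulo $r$. Thus the maps $\langle y,\cdot\rangle$ give orthogonal vectors, and Bessel's inequality proves the claim.

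The set $\Gamma=\{(\alpha,y):g(\alpha,y)\geq\varepsilon/2\}$ therefore has at most $4K/\varepsilon^2$ elements, and we find it by exhaustive search. If $C(x)\in B(e)$, the average of $g(\alpha,f_x(\alpha))$ over $\alpha$ is at least $\varepsilon$. As $g\le1$, the graph of $f_x$ contains at least $\varepsilon K/2$ points of $\Gamma$. The choice of $K$ gives $(\varepsilon K/2)^2>k|\Gamma|$, so $f_x$ appears in the Guruswami--Sudan list. We finish by testing each member of that list.
\end{proof}

\subsection{Dummy features}

A {\em padding} of $F$ is obtained by appending binary features on which the model does not depend. A class is {\em closed under padding} if a description in the class of any padding can be produced in time polynomial in the original description and the new number of features. Padding changes the weights of the index, because they depend on $n$, and a reduction can exploit this. Let
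$$\bar d(n)\triangleq\max_{j\le n}d(j).$$
This function may be small only on a sparse set of lengths. To cover that case, one implication below uses the {\em almost-everywhere} form of ETH: for some $c>0$, no algorithm running in time $O(2^{ck})$ is correct on all $k$-variable 3-CNF formulas for infinitely many $k$.

\begin{theorem}\label{Th:dummy}
For a simple power index, the following are equivalent:
\begin{itemize}
\item[(i)] there is $\varepsilon>0$ such that $\bar d(n)\geq n^\varepsilon$ for all large $n$;
\item[(ii)] there is a polynomial-time reduction from expected values to the indices of paddings of the model.
\end{itemize}
They imply the following statement, and under almost-everywhere ETH they are equivalent to it:
\begin{itemize}
\item[(iii)] on every class closed under padding, the index is tractable if and only if the expected value is.
\end{itemize}
If $d(n)=n^{o(1)}$, then ETH suffices to refute (iii). All of this remains true if only binary features are allowed.
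\end{theorem}
\begin{proof}
Assume (i). Given a model with $n$ features, search for the least $n'$ with $d(n')\geq n$. Then $n\le n'\le n^{1/\varepsilon}+O(1)$. Pad the model to $n'$ features and choose any instance $e$. Take $u_i=P_i$ on the original features and $u_i=\delta_i$ on the new ones. Every point of nonzero weight is within distance $n\le d(n')$ of $e$, so $L(e,u)=\EE[F]$. Theorem \ref{Th:local} gives (ii), and with \cite[Theorem 2]{BCM25} it gives (iii).

From now on suppose that (i) fails. Assume that a reduction as in (ii) exists, and run it on the zero model with $n$ uniform binary features. For some integer $c$ and all large $n$ it takes time at most $n^c$, so its paddings have at most $n^c$ features. By Lemma \ref{Le:expansion}, the answer to any such query depends only on the values of $F$ in a ball of radius $\bar d(n^c)$. There are infinitely many $\ell$ with $\bar d(\ell)<\ell^{1/(2c)}$. For large such $\ell$ and $n=\lfloor\ell^{1/c}\rfloor$ we have
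$$\bar d(n^c)\le\bar d(\ell)<\sqrt{n+1}\le n/4.$$
By Hoeffding's inequality, a ball of this radius contains at most a fraction $\exp(-n/8)$ of the cube. Lemma \ref{Le:lower} then requires $\frac13\exp(n/8)$ queries, a contradiction. So (ii) fails.

To refute (iii), describe a model by a 3-CNF formula $\varphi$ with $k$ variables and by integers $\rho\geq\bar d(2^k)$ and $n\geq k(2\rho+1)$. There are $n$ binary features, and the first $k(2\rho+1)$ form $k$ blocks of length $2\rho+1$. For $x\in\{0,1\}^k$, let $F_x$ indicate that, for every $j$, all entries of block $j$ equal $x_j$. Let $F$ be the sum of the $F_x$ over the satisfying assignments of $\varphi$. These models are easy to evaluate and form a class closed under padding.

Each $F_x$ is a conjunction of literals, so its expected values are products and its indices can be computed in polynomial time. If $n>2^k$, we compute the index of $F$ by linearity, going through all $x$. If $n\le2^k$, then $d(n)\le\rho$. In this case $F_x$ vanishes on $B(e)$ unless $x$ is the vector of majority values of the blocks of $e$, and by Lemma \ref{Le:expansion} only this $x$ needs to be examined. Thus the index is tractable.

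Suppose that the expected value is tractable too, and fix a rational $\varepsilon\in(0,1)$. Given $\varphi$, run the algorithm for the expected value with the uniform distribution, $\rho=\lceil2^{\varepsilon(k+1)}\rceil$ and $n=k(2\rho+1)$, stopping it if it exceeds its polynomial time bound. This takes time $2^{O(\varepsilon k)}k^{O(1)}$, where the constant in the exponent does not depend on $\varepsilon$. It decides satisfiability for every $k$ with $\bar d(2^k)\le\rho$. There are infinitely many such $k$, namely $k=\lfloor\log_2\ell\rfloor$ for each $\ell$ with $\bar d(\ell)<\ell^\varepsilon$. For small $\varepsilon$ this contradicts almost-everywhere ETH. If $d(n)=n^{o(1)}$, all large $k$ qualify, and it contradicts ETH.
\end{proof}

\noindent{\sc Remark.} Under ETH, a simple index is tractable on {\em every} class if and only if $d$ is bounded. Indeed, $B(e)$ has at most $(nr+1)^d$ points, where $r$ is the largest domain size, so for bounded $d$ local sums can be computed by enumeration. If $d$ is unbounded, consider the indicator of the ordered $k$-cliques of a graph $G$, a model with $k$ features over $V(G)$. Pad it to the least $n'$ with $d(n')\geq k$. As in the proof above, one local sum counts the cliques. Tractability of the index on these models would then solve the clique problem in time $g(k)\,|G|^{O(1)}$. \qed

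\begin{example}
{\em Take the Shapley or Banzhaf weights, discard the coalitions with fewer than $\kappa(n)$ features, and renormalize. The formulas for $\kappa$ below are meant for large $n$.
\begin{itemize}
\item[(a)] \underline{\em Constant $\kappa\geq1$}: Here $q_0=0$, yet the index is equivalent to the expected value on every class.
\item[(b)] \underline{\em $\kappa=\lfloor\gamma n\rfloor$ with $\gamma\in(0,1)$ rational}: Over domains of size $r$, a polynomial-time reduction exists if and only if $\gamma\le1/r$. For $\gamma>1/r$, Theorem \ref{Th:code} gives a class with tractable index and \#P-hard expected value.
\item[(c)] \underline{\em $\kappa=n-\lceil\sqrt n\rceil$}: Without padding there is no polynomial-time reduction, even for binary features. With padding there is one. In particular, the index is \#P-hard for DNF formulas.
\item[(d)] \underline{\em $\kappa=n-\lceil\log_2n\rceil$}: Under ETH the index is intractable on some classes, while on some class closed under padding it is tractable and the expected value is not.
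\item[(e)] \underline{\em $\kappa=n-O(1)$}: The index is always tractable. The case $\kappa=n-1$ is the marginal index of \cite{BCM25}. \qed
\end{itemize}}
\end{example}

\section{Bernoulli indices}
\label{sec:bpi}

For each $n$, fix $\theta_1,\ldots,\theta_n\in[0,1]$, the same for all the features $a$ to be scored. The associated {\em Bernoulli index} is given by
$$Q(S)=\prod_{i\in S}\theta_i\prod_{i\notin S\cup\{a\}}(1-\theta_i).$$
It is a difference of two expected values under product distributions \cite[Theorem 5]{BCM25}. The converse is governed by the set $U=\{i:\theta_i=1\}$.

\begin{theorem}\label{Th:bernoulli}
Over domains of size at most $r$, the value $\EE[F]$ can be computed with $O(n^2r^{|U|})$ queries to $F$ and its Bernoulli indices, and at least $\frac13r^{|U|-1}$ queries are needed in the worst case. A polynomial-time reduction exists over arbitrary domains if and only if $|U|=O(1)$. For fixed $r\geq2$, it exists if and only if $|U|=O(\log n)$.
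\end{theorem}
\begin{proof}
In Lemma \ref{Le:expansion} we have $\lambda(T)=\prod_{i\in T\setminus\{a\}}(1-\theta_i)$, which vanishes when $T$ meets $U\setminus\{a\}$. So $I(a;F)$ depends only on points that agree with $e$ on $U\setminus\{a\}$. If all domains have size $r$, Lemma \ref{Le:lower} applies with $\beta=r^{1-|U|}$ and gives the lower bound.

For the upper bound, $\EE[F]$ is the average of $\EE[F|U]$ over the at most $r^{|U|}$ values of $e_U$, weighted by their probabilities. It is thus enough to compute $\EE[F|U]$ for a given $e$. If $U=N$, it equals $F(e)$. Otherwise, for $0<t<\min_{i\notin U}(1-\theta_i)$, let $I^t$ be the index under the marginals
$$R_i^t=\delta_i\quad(i\in U),\qquad R_i^t=\delta_i+\frac{t}{1-\theta_i}\,(P_i-\delta_i)\quad(i\notin U).$$
For $a\in T\subseteq U^c$ we have $(1-\theta_a)\lambda(T)\Delta_T(R^t)=t^{|T|}\Delta_T(P)$. Hence
$$\sum_{a\notin U}(1-\theta_a)\,I^t(a;F)=-\sum_{T\subseteq U^c}|T|\,t^{|T|}\Delta_T(P).$$
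Interpolation at $n$ equally spaced values of $t$ gives, for each $j\geq1$, the sum of $\Delta_T(P)$ over the sets $T\subseteq U^c$ of size $j$. By \eqref{Eq:mobius}, adding these sums to $F(e)$ gives $\EE[F|U]$.

The running time is $r^{|U|}$ times a polynomial. Both characterizations follow, taking $r=n$ in the lower bound for the first.
\end{proof}

\section{Interaction indices}
\label{sec:ipi}

Fix $m\geq1$. A {\em simple interaction index of order $m$} assigns to each $A\subseteq N$ with $|A|=m$ the score
$$I(A;F)\ \triangleq\sum_{S\subseteq A^c}q_{|S|}\sum_{C\subseteq A}(-1)^{m-|C|}\,\EE[F|S\cup C],$$
where $q_0,\ldots,q_{n-m}\geq0$ and $\sum_k\binom{n-m}kq_k=1$. It can be computed in polynomial time from $(n-m+1)(m+1)$ expected values \cite[Theorem 6]{BCM25}. Define $\kappa$, $d$ and local sums from these weights as before, and note that $d\geq m$. We assume $n\geq m$, since smaller models can be evaluated exhaustively.

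\begin{theorem}\label{Th:interaction}
For fixed $m$, a simple interaction index of order $m$ depends only on the values of $F$ in $B(e)$, and it is polynomially equivalent to local sums. Consequently, Theorems \ref{Th:main}, \ref{Th:bounded}, \ref{Th:code} and \ref{Th:dummy} hold for it, with index queries restricted to sets of size exactly $m$.
\end{theorem}
\begin{proof}
Substitute \eqref{Eq:mobius} in the inner sum. A set $T\subseteq S^c$ receives the coefficient $\sum_{C\subseteq A\setminus T}(-1)^{m-|C|}$, which is $(-1)^m$ if $A\subseteq T$ and zero otherwise. Therefore
$$I(A;F)=(-1)^m\sum_{T\supseteq A}\lambda_{|T|}\,\Delta_T(P),\qquad\lambda_j=\sum_k\binom{n-j}kq_k.$$
Again $\lambda_j$ is positive for $m\le j\le d$ and zero for $j>d$. So the index depends only on $B(e)$, and \cite[Theorem 6]{BCM25} reduces it to local sums.

For the converse, in Step 1 of the proof of Theorem \ref{Th:local} we replace \eqref{Eq:diagonal} by
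$$\sum_{|A|=m}I^t(A;F)=(-1)^m\sum_{j=m}^d\binom jm\lambda_j\,b_j\,t^j.$$
This gives $b_m,\ldots,b_d$ from $d\binom nm$ queries. The terms $\Delta_T$ with $|T|<m$ involve only the points within distance $m-1$ of $e$. There are polynomially many such terms and points, so we compute them by evaluating $F$. We thus obtain $H(R)$, and Steps 2 and 3 are unchanged.

The proofs of the four theorems use only the linearity of the index in $F$, its dependence on $B(e)$ alone, its equivalence with local sums, and its reduction to expected values. All four properties hold here.
\end{proof}

\section{Final remarks}
\label{sec:final}

Up to polynomial-time reductions, a simple index is determined by the size of its smallest coalition with positive weight. This gave necessary and sufficient conditions for equivalence with expected values, both over arbitrary domains and in the presence of dummy features.

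Two cases are not settled. For domains of a fixed size $r$ and without padding, we do not know whether an exact polynomial-time reduction exists when $\kappa-n/r$ grows faster than $\log n$ but is $O(\sqrt{n\log n})$. By Theorem \ref{Th:bounded}(c), a lower bound in this range would have to distinguish exact computation from approximation. For indices that are neither simple nor Bernoulli, Lemmas \ref{Le:expansion} and \ref{Le:lower} still give lower bounds, but we have no matching reduction.

\end{document}
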